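# Convergence analysis of deep sigmoid networks with online backpropagation when the weights may be unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online backpropagation for a feedforward network with $N$ hidden layers of logistic, tanh or similar bounded units. We assume neither that the weights stay bounded nor anything about the stationary set of the error function. The learning rates must have a divergent sum and be at most $c(m+1)^{-\gamma}$, where $\gamma>(5N+2)/(5N+4)$ and $c$ is small in terms of $\gamma$, the network, the data and the initial weights. For the fixed and the special stochastic order we prove that the gradient tends to zero, that every weight has a finite or infinite limit, and that the output of the network converges at every input. For the completely stochastic order the same holds with probability close to one if $\gamma>(5N+3)/(5N+4)$. The proof rests on a general theorem about potentials definable in the real exponential field: a perturbed gradient trajectory of definably bounded growth agrees, up to the precision permitted by the perturbation, with a curve whose coordinates lie in one Hardy field.

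**Keywords:** neural networks, online gradient method, unbounded weights, weak convergence, strong convergence, Hardy fields.

**Mathematics Subject Classification (2020):** 68T07, 03C64, 34D05.

## Introduction

The online gradient method (OGM) changes the weights of a network after each training pattern. The patterns may come in a fixed order (OGM-F), in a new permutation in each cycle (OGM-SS), or independently at random (OGM-CS). One speaks of weak convergence when the gradient of the error tends to zero, and of strong convergence when the weights have a limit.

Wu, Wang, Cheng and Li [2] obtained both properties for one hidden layer, and Marakhimov and Khudaybergenov [1] treated two hidden layers. Their theorems assume that the weights remain bounded. For strong convergence they also assume that no coordinate projection of the stationary set has an interior point. The Kurdyka–Łojasiewicz inequality can replace the second assumption [4], but that argument still concerns bounded iterates. A penalty term enforces boundedness [3], at the price of changing the problem.

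Boundedness often fails. A logistic network trained on one pattern with target $1$ has no stationary point at all. In such cases the natural question is whether the *trained function* converges. Convergence of the error does not answer it. Neither does convergence of the direction of the weights, since the output depends on bounded differences between large weights.

Much is now known for the exact gradient flow. It converges or escapes to infinity [5], and its direction converges [6]. Exact gradient trajectories were recently shown to be non-oscillating, for analytic potentials by Ding [7] and for potentials definable in an o-minimal structure in [8]. These results do not pass to the online iteration by comparison with the flow. The discretization and ordering errors decay only like a power of time, while Gronwall's inequality allows them to be amplified exponentially.

The aim of this paper is to prove convergence of the gradient, the weights and the trained function for the online iteration itself. The network may have any depth, and the learning rates must be small and decay sufficiently fast. The main step is a non-oscillation theorem that tolerates errors. Its idea is to compare the training curve with all Hardy fields at once, using the theory of Aschenbrenner, van den Dries and van der Hoeven [13]–[16]. The theorems of [6]–[8] are not used, and the techniques shared with them are indicated below.

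Section 1 describes the network and Section 2 the training procedures. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 1 Problem statement

Consider a network with $N\ge1$ hidden layers of arbitrary widths and one output neuron. For an input $x$ put

$$h_0=x,\qquad h_l=\sigma_l(W_lh_{l-1}+\theta_l)\quad(1\le l\le N+1),\qquad Y(w,x)=h_{N+1}.$$

The activations $\sigma_l$ act coordinatewise. The vector $w\in\mathbb R^n$ collects the matrices $W_l$ and the thresholds $\theta_l$, which may be omitted. For a training set $\{x^j,O^j\}_{j=1}^J$ the error is

$$E(w)=\sum_{j=1}^JE_j(w),\qquad E_j(w)=\tfrac12\big(O^j-Y(w,x^j)\big)^2 .$$

Suppose that the activations and their first two derivatives are bounded. By induction on $l$, the first and second derivatives of $h_l$ in $w$ are $O((1+|w|)^{l-1})$ and $O((1+|w|)^{2l-2})$. Therefore

$$|\nabla E_j(w)|\le C(1+|w|)^N,\qquad \|\nabla^2E_j(w)\|\le C(1+|w|)^{2N}.\tag{1}$$

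## 2 Approaches to online training

Let $\pi_m$ be a permutation of $\{1,\dots,J\}$. In the cycle $m=0,1,\dots$ the weights are updated by

$$w^{mJ+j}=w^{mJ+j-1}-\eta_m\nabla E_{\pi_m(j)}(w^{mJ+j-1}),\qquad j=1,\dots,J.\tag{2}$$

For OGM-F all $\pi_m$ are equal. For OGM-SS they are random, and our result holds for every sequence of permutations. For OGM-CS,

$$w^{m+1}=w^m-\eta_m\nabla E_{j_m}(w^m),\tag{3}$$

where the $j_m$ are independent and uniform on $\{1,\dots,J\}$.

## 3 Main results

*Definable* means definable with real parameters in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal [11]. A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. Each of its elements is eventually monotone and so has a limit in $[-\infty,\infty]$.

We make two assumptions.

**(A1)** The activations are definable, of class $C^2$, and bounded together with their first two derivatives. Examples are the logistic function and $\tanh$.

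**(A2)** The learning rates are deterministic, $\sum_m\eta_m=\infty$, and $0<\eta_m\le c\,(m+1)^{-\gamma}$ with $\frac{5N+2}{5N+4}<\gamma\le1$.

**Theorem 1.** *Assume (A1) and (A2). For every $w^0$ there is $c_0>0$, depending on $w^0$, $\gamma$, the network and the data, such that for $c\le c_0$ every sequence (2) has the following properties.*

1. $\nabla E(w^k)\to0$.
2. *Every coordinate of $w^k$ has a limit in $[-\infty,\infty]$. Either $w^k$ converges to a stationary point, or $|w^k|\to\infty$ and $w^k/|w^k|$ converges.*
3. *For every input $x$, in the training set or not, $Y(w^k,x)$ converges, and so does the output of every hidden neuron.*

*If $\gamma>\frac{5N+3}{5N+4}$ and $\varepsilon>0$, the same properties hold for (3) with probability at least $1-\varepsilon$, where $c_0$ also depends on $\varepsilon$.*

Theorem 1 follows from a statement about curves.

**Theorem 2.** *Let $E:\mathbb R^n\to\mathbb R$ be any definable $C^1$ function. Let $R,\delta,\Omega_0$ be positive definable functions of $t$ with $\int^\infty\Omega_0<\infty$. Suppose that a locally Lipschitz curve $w(t)$ satisfies*

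$$|w(t)|\le R(t),\qquad |w'(t)+\nabla E(w(t))|\le\delta(t)\,\Omega_0(t)\tag{4}$$

*for almost all large $t$. Then there is a curve $a(t)$, with all coordinates in one Hardy field, such that*

$$w(t)=a(t)+o(\delta(t)).$$

*Moreover, $G(a(t))$ has a limit in $[-\infty,\infty]$ for every definable $G:\mathbb R^n\to\mathbb R$.*

We add three remarks.

(1) For the two hidden layers of [1], condition (A2) reads $\gamma>6/7$. The classical rate $\eta_m=c/(m+1)$ with small $c$ is allowed at every depth. We do not claim that the thresholds for $\gamma$ are optimal.

(2) The projection condition of [1] can fail for every data set. Take a tanh network with two hidden layers and no thresholds. All points with $W_1=0$ and $W_3=0$ are stationary, whatever $W_2$ is.

(3) The integrability of $\Omega_0$ cannot be dropped. For $E=0$ and $\delta=t^{-\alpha}$, the curve $w=\delta\sin\log t$ satisfies (4) with $\Omega_0=C/t$, and $w/\delta$ has no limit.

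## 4 Proofs

Sections 4.1–4.3 contain the lemmas. Theorem 2 is proved in Section 4.4 and Theorem 1 in Sections 4.5–4.6.

All our Hardy fields contain the germ $t$. Relations between functions are meant for large $t$, and *frequently* means at arbitrarily large $t$. For an element $\ell\to+\infty$ write $\partial_\ell=(\ell')^{-1}d/dt$. If $h$ is a bounded element of the same Hardy field, then $h'$ is integrable, and $\partial_\ell h\to0$ by l'Hôpital's rule.

### 4.1 Lemmas on Hardy fields

A *gap sequence* in a Hardy field $K$ is a sequence of pairs $a_m,d_m\in K$ such that

$$d_m>0,\qquad d_{m+1}=o(d_m),\qquad a_{m+1}-a_m=O(d_m),$$

and no $b\in K$ satisfies $b-a_m=O(d_m)$ for all $m$. We use the following known facts. In them, *H-closed* means being a Liouville closed, ω-free, newtonian H-field in the sense of [13].

**(F1)** Every Hardy field lies in a maximal one. A maximal Hardy field contains $\mathbb R$, is closed under $\exp$, $\log$ and integration, and is H-closed [14]. The theory of H-closed fields, as ordered valued differential fields, is model complete [13, Chapter 16].

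**(F2)** The surreal field $\mathbf{No}$ is an elementary extension of $\mathbb R_{\exp}$ [18]. It has a derivation with constant field $\mathbb R$ that satisfies $(\exp h)'=h'\exp h$ [17]. With this derivation it is H-closed, and every Hardy field containing $\mathbb R$ embeds in it over $\mathbb R$ as an ordered differential field [15].

**(F3)** The theories of $\mathbb R_{\exp}$ and of the real field with $\exp|_{[0,1]}$ are model complete [11]. An ordered exponential field is a model of the first theory if its restricted exponential gives a model of the second and $\exp x>x^k$ for $x>k^2$, $k\ge1$ [12].

**(F4)** Let $(a_m,d_m)$ be a gap sequence in an H-closed Hardy field $K$, and let $P\ne0$ be a differential polynomial over $K$. Then $P(a_i+d_iZ)$ has Newton degree zero for some $i$. This means that $P(a_i)\neq0$ and, for all sufficiently slowly growing $\ell\to+\infty$ in $K$,

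$$P(a_i+d_iZ)=P(a_i)\big(1+Q(Z,\partial_\ell Z,\partial_\ell^2Z,\dots)\big),$$

where the coefficients of the polynomial $Q$ tend to $0$. Indeed, otherwise [13, §11.4] gives a proper immediate differentially algebraic asymptotic extension of $K$, and [13, Theorem 14.0.2] excludes such extensions.

Call a Hardy field *closed* if it is H-closed and closed under $\exp$ and $\log$. By (F1) and the Löwenheim–Skolem theorem, every countable Hardy field lies in a countable closed one. By model completeness, a union of an increasing sequence of closed Hardy fields is closed.

**Lemma 1.** *Let $H$ be a maximal Hardy field and $p\in H^k$. For every definable $S\subset\mathbb R^k$, the point $p(t)$ is eventually in $S$ or eventually outside $S$. For every definable function $G$, the germ $G(p(t))$ lies in $H$.*

*Proof.* Embed $H$ in $\mathbf{No}$. By (F1) and (F2) the embedding is elementary for ordered valued differential fields. In both fields, if $0\le h\le1$ has standard part $r$, then $\exp h$ is the only $v$ such that $v'=h'v$ and $v-e^r$ is infinitesimal. Hence the embedding preserves the restricted exponential.

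Consider a finite system of polynomial equations and inequalities over $H$, together with conditions $v_i=\exp h_i$, $0\le h_i\le1$. Suppose that it has a solution in $\mathbf{No}$. Prescribe the standard parts of the $h_i$ as in that solution, and rewrite the exponential conditions as above. Elementarity gives a solution in $H$. So $H$ is existentially closed in $\mathbf{No}$ for the restricted exponential. By (F3), it is a model of the restricted theory, and then an elementary extension of $\mathbb R_{\exp}$.

Both $S$ and its complement have existential definitions. The one satisfied by $p$ has witnesses in $H$, and their values are witnesses for $p(t)$ when $t$ is large. For the last assertion, apply this to the graph of $G$. □

Let $K$ be countable and closed. Choose elements $\ell_m\to+\infty$ of $K$ with $\ell_{m+1}\le\log\ell_m$, such that every element of $K$ tending to $+\infty$ exceeds some $\ell_m$. Fix smooth functions $\beta,\chi:\mathbb R\to[0,1]$ with $\beta=1$ on $[-1,1]$, $\beta=0$ outside $[-2,2]$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

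The next lemma is a variant of the gluing used in [16] to produce pseudolimits. We add an adjustable bump at each stage.

**Lemma 2.** *Let $(a_m,d_m)$ be a gap sequence in $K$, and let $b_m\in K$ satisfy $b_m=a_m+O(d_m)$. There are numbers $T_m$ with the following property. Divide a half-line into consecutive compact intervals $I_m\subset[T_m,\infty)$, and put*

$$u=b_m+\kappa_md_m\,\beta(\ell_m-A_m)+(b_{m+1}-b_m)\,\chi(\ell_m-A_m-2)\quad\text{on }I_m,\tag{5}$$

*where $|\kappa_m|\le4$ and $[A_m-2,A_m+3]$ lies in the interior of $\ell_m(I_m)$. Then $K$ and $u$ generate a Hardy field.*

*Proof.* Let $i,j<m$. The germs $(b_m-a_{i+1})/d_i$, $d_m/d_i$ and $(b_{m+1}-b_m)/d_i$ tend to zero, and so do all their $\partial_{\ell_j}$-derivatives. The $\partial_{\ell_j}$-derivatives of $\ell_m$ of positive order are bounded. We can therefore choose $T_m$, independently of $\kappa_m$ and $A_m$, so that on $I_m$ the function $u$ is $C^m$ and

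$$\big|\partial_{\ell_j}^k\big((u-a_{i+1})/d_i\big)\big|\le1\qquad(i,j,k<m).$$

It follows that every derivative $\partial_{\ell_j}^k((u-a_i)/d_i)$, $k\ge0$, is eventually bounded. By (F4), for each $P\ne0$ there is $i$ with $P(u)\sim P(a_i)$. So $P(u)$ eventually has no zeros, and the quotients of such germs form a Hardy field. □

**Lemma 3.** *Let $K$ be a countable Hardy field, and let $\varphi(t)\to+\infty$ be any function. Some Hardy field containing $K$ has an element $\lambda\to+\infty$ with $\lambda\le\varphi$.*

*Proof.* We may assume that $K$ is closed. Put $a_m=\log\ell_m'$ and $d_m=\log\ell_m$. Since $\ell_m'/\ell_m^2\le\ell_{m+1}'\le\ell_m'$, we have $|a_{m+1}-a_m|\le2d_m$.

Let $b\in K$, and let $U\in K$ be a primitive of $e^b$. If $U\to\infty$, then $U\ge e^{\ell_m}$ for some $m$, and l'Hôpital's rule gives $b-a_m\ge\ell_m-1$. Otherwise $U(\infty)-U\le e^{-\ell_m}$ for some $m$, and $b-a_m\le1-\ell_m$. So $(a_m,d_m)$ is a gap sequence.

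Use (5) with $b_m=a_m-2d_m$ and $\kappa_m=2$. Take $I_m$ so late that $\varphi\ge6m$ and $\ell_m,\ell_{m+1}\ge1$ on it. We have $e^u\le\ell_m'$ on the support of the bump, with equality where $\beta=1$. Elsewhere on $I_m$ we have $e^u\le\ell_m'/\ell_m^2+\ell_{m+1}'/\ell_{m+1}^2$. Hence $2\le\int_{I_m}e^u\le6$. Let $\lambda$ be the integral of $e^u$ from the beginning of $I_1$. □

The following lemma gives every continuous function an approximation that no Hardy field can improve by a further leading term.

**Lemma 4.** *Let $K$ be a countable Hardy field and $y(t)$ a continuous real function. There are a countable Hardy field $K'\supset K$ and $b\in K'$ such that*

$$\limsup_{t\to\infty}\frac{y-b}{h}\in\{0,+\infty,-\infty\}\tag{6}$$

*for every positive element $h$ of every Hardy field containing $K'$.*

*Proof.* Suppose not. Say that a pair $(a,d)$ with $d>0$ *locates* $y$ if $y\le a+d$ eventually and $y\ge a-d$ frequently. Say that it *improves* $b$ if in addition $d=o(|a-b|)$.

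Let $K'\supset K$ be countable and $b\in K'$. For some $h$ in an extension of $K'$, the upper limit in (6) is a real number $\kappa\ne0$. Put $a=b+\kappa h$, so that $\limsup(y-a)/h=0$. By Lemma 3, a further extension contains $\lambda\to\infty$ such that $(a,h/\lambda)$ locates $y$. This pair improves $b$. Repeating this countably many times, we obtain a countable closed field $K^*\supset K$ in which every element is improved by a pair from $K^*$.

Two locating pairs in $K^*$ satisfy $|a-\tilde a|\le d+\tilde d$. So if $\tilde d=O(d)$, then $(\tilde a,\tilde d)$ improves everything that $(a,d)$ improves. Also, if $(\tilde a,\tilde d)$ improves $a$, then $\tilde d=o(d)$. Enumerating $K^*$, we therefore get a gap sequence $(a_m,d_m)$ of locating pairs.

Use (5) with $b_m=a_m+2d_m$. Take $I_m$ so late that $b_m>y$ and $b_{m+1}>y$ on it. Centre the bump at a time when $y\ge a_m-d_m$. The minimum of $u-y$ on the support of the bump is positive for $\kappa_m=0$ and negative for $\kappa_m=-4$. Choose $\kappa_m$ so that it is zero. Then $y\le u$ eventually and $y=u$ frequently. Thus $b=u$ satisfies (6), a contradiction. □

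### 4.2 Convergence in a moving ball

Let $w(t)$ satisfy (4). Adding a zero coordinate if necessary, we assume $n\ge2$.

Let $H$ be a maximal Hardy field. A set or function of variables $(t,y)$ is *$H$-definable* if it arises from a definable one by substituting $p(t)$, with $p\in H^k$, for some of the variables. By Lemma 1, for large $t$ we may use $C^k$ cell decomposition, definable choice and uniform finiteness [10] for these objects. Their $t$-derivatives are $H$-definable because $p'\in H^k$. An $H$-definable function of $t$ alone belongs to $H$. A *rate* is a positive integrable element of $H$.

We need a lifting property, which is close to [7, Lemma 4.2].

**(L)** *Let $S$ be an $H$-definable set of points $(t,y)$ with $y$ bounded. There is a rate $\Omega$ such that through every point of $S$ with large $t$ there passes a $C^1$ curve in $S$ with velocity $(1,\dot y)$ at that point, $|\dot y|\le\Omega(t)$.*

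To see this, take $S$ to be a $C^1$ cell over a half-line. Let $\nu(t,y)$ be the least $|\dot y|$ for which $(1,\dot y)$ is tangent to $S$. Every $H$-definable section $y(t)$ satisfies $\nu(t,y(t))\le|y'(t)|$, and $|y'|$ is integrable and tends to zero. By definable choice, $\sup_y\nu\le1$ eventually. Now choose a section on which $\nu$ is at least half of this supremum.

For $a\in H^n$ and $\rho\in H$ with $\rho\ge\delta$, put

$$z=\frac{w-a}{\rho},\qquad V(t,z)=\frac{E(a+\rho z)}{\rho^2}+\frac{a'\cdot z}{\rho}+\frac{\rho'}{2\rho}|z|^2.\tag{7}$$

Then $|z'+\nabla_zV|\le\Omega_0$. The next proof combines Kurdyka's change of the energy variable [9] with a truncation. Related constructions appear in [6, 7].

**Lemma 5.** *There are a rate $\Omega$ and a bounded $H$-definable function $X(t,s)$, nondecreasing in $s$, such that*

$$\Big[X\big(t,V(t,z(t))\big)\Big]_{t_1}^{t_2}\le-\int_{t_1}^{t_2}|\nabla_zV|\,dt+\int_{t_1}^{t_2}\Omega\,dt\tag{8}$$

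*on every sufficiently late interval on which $|z(t)|\le1$. In particular, if $|z(t)|\le1$ eventually, then $z(t)$ converges.*

*Proof.* Write $g=|\nabla_zV|$. For each value $s$ of $V(t,\cdot)$ on the closed unit ball, choose definably a point $\zeta(t,s)$ that minimizes $g$ on that level. Finitely many levels $s_j\in H$ cut the range into open strips on which $\zeta$ is $C^1$ and each $\partial_s\zeta_i$ has a constant sign.

On a strip let $\psi=\sum_i\pm\zeta_i$, with these signs. Then $\psi$ is bounded. Differentiating $V(t,\zeta(t,s))=s$ and using the minimality of $g$ gives

$$\psi_s\,g\ge1\quad\text{at every point of the level }s.\tag{9}$$

Apply (L) to the graph of $W(t,z)=\psi(t,V(t,z))$. It shows that $|W_t|$ is at most a rate times $1+\psi_sg$, and $1+\psi_sg\le2\psi_sg$. Hence there is a rate $\Omega_1$ such that, along the curve,

$$W'\le\psi_s\,g\,(\Omega_1-g).$$

Put $q=\min(\psi_s,1/\Omega_1)$, and let $X(t,s)$ be the integral of $2q$ from the lowest level to $s$. Subdivide the strips so that the same term gives the minimum throughout each of them. This shows that $X$ is $H$-definable and bounded. On a strip, $X=\Phi(t,\psi)$ with $0\le\Phi_\psi=2q/\psi_s\le2$. By (L) for the graph of $\Phi$, we have $|\Phi_t|\le\Omega_2$ for a rate $\Omega_2$. Along the curve, therefore,

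$$X'\le2qg(\Omega_1-g)+\Omega_2\le-g+6\Omega_1+\Omega_2 .$$

For $g\ge2\Omega_1$ the last inequality follows from $qg\ge1$. For $g<2\Omega_1$ it follows from $q\Omega_1\le1$.

It remains to treat the dividing levels. The same estimates, evaluated at $\zeta$, give $|X_t|\le\Omega_2+2g+2|V_t|/\Omega_1$ and $X_s\le2/\Omega_1$ on the strips. Since $X$ is continuous, it is locally Lipschitz, so $X(t,V(t,z(t)))$ is absolutely continuous. By (L) for the set $\{V=s_j\}$, at almost every time when $V=s_j$ we have

$$0=(V-s_j)'\le g(\Omega_3-g)$$

for a rate $\Omega_3$. So $g\le\Omega_3$ at those times. At almost all of them, $X'$ equals the derivative of the bounded element $X(t,s_j(t))$ of $H$, which is integrable. This proves (8). Since $|z'|\le g+\Omega_0$, the last assertion follows. □

### 4.3 A ball of the right size

Lemma 5 is most useful when the radius is comparable to the distance from $w$ to $a$. We now find such a radius. Separating excursions by levels on spheres that can be crossed in only one direction is a device also used in [7].

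**Lemma 6.** *Let $K$ be a countable Hardy field and $a\in K^n$. Some Hardy field containing $K$ has an element $\rho>0$ with*

$$0<\limsup_{t\to\infty}\frac{\max(|w-a|,\delta)}{\rho}<\infty.$$

*Proof.* Suppose not.

**Step 1. Lower and upper elements.** Apply Lemma 4 to $\log\max(|w-a|,\delta)$, obtaining $K'$ and $b$. Put

$$L(t)=\log\max(|w-a|,\delta)-b .$$

For every $u$ in a Hardy field containing $K'$, the quantity $\limsup(L-u)$ is infinite. Call $u$ *lower* if it is $+\infty$ and *upper* if it is $-\infty$. By Lemma 3 we can adjoin $\lambda\to+\infty$ such that $\lambda$ is lower if $0$ is lower, and $-\lambda$ is upper if $0$ is upper. Fix a maximal Hardy field $H$ containing $K'$ and $\lambda$.

In $H$, lower elements are smaller than upper ones. The element $\log\delta-b$ is lower, and $\log(R+|a|+\delta)-b$ is upper. Both classes are invariant under addition of reals. By (6), they are also invariant under multiplication by positive reals.

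We now also use $L$ as an independent variable. A *neck* is a set

$$\{(t,L):\ t>T,\ u_-(t)<L<u_+(t)\}$$

with $u_-\in H$ lower and $u_+\in H$ upper. By cell decomposition, every $H$-definable subset of the plane contains a neck or is disjoint from one. We shall pass to smaller necks finitely many times. The symbol $o(\cdot)$ refers to this shrinking.

We take all necks so small that $L$ has a fixed sign, $|L|\ge10\lambda$ and $L>\log\delta-b$. By the invariance under multiplication, every neck contains a smaller one that stays inside it when $L$ is multiplied by any factor in $[1/3,3]$.

**Step 2. Derivatives on necks.** Put

$$\mu(t,L)=|L|\,\lambda'/\lambda^2 .$$

Since $\mu\ge\lambda'/\lambda$, which is not integrable, every rate is $o(\mu)$. If the graph of $u\in H$ lies in a neck, l'Hôpital's rule for $1/u$ and $1/\lambda$ gives

$$|u'/u|\le\mu(t,u)/5.\tag{10}$$

We claim that every bounded $H$-definable function $G(t,L)$ satisfies

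$$G_L=o(1/|L|),\qquad G_t=o(\mu).\tag{11}$$

The oscillation of $G$ is arbitrarily small on a suitable neck, and there we may assume that $G_L$ is monotone in $L$ and of constant sign. Integrating it from $L$ to $L/2$ or to $3L/2$ proves the first estimate. Next, every neck eventually contains the graph of some $u\in H$. On this graph

$$G_t=\big(G(t,u)\big)'-G_Lu',$$

and the first term is integrable. By (10), the set $\{|G_t|\le\epsilon\mu\}$ meets every neck, for each $\epsilon>0$. It therefore contains one.

As in the proof of (L), definable choice turns (11) into a lifting property.

**(L′)** *Through every point of an $H$-definable set of points $(t,L,y)$ with $y$ bounded there pass curves in the set with velocities $(1,0,o(\mu))$ and $(0,1,o(1/|L|))$, uniformly in $y$.*

**Step 3. Polar coordinates.** Let $V(t,L,z)$ be the function (7) for $\rho=e^{b(t)+L}$, with $L$ treated as a constant. While $(t,L(t))$ lies in a neck, write $w=a+e^{b+L}z$ with $|z|=1$. From now on, $\nabla V$ is the gradient along the unit sphere and $g=|\nabla V|$. Put $\Lambda=-(V_L+2V)$. Direct differentiation gives

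$$|z'+\nabla V|\le\Omega_0,\qquad|L'-\Lambda|\le\Omega_0 .\tag{12}$$

Repeat the proof of Lemma 5 for the ball of radius $e^{b+L_0}$, with $L_0$ as a frozen real parameter and $(t,L_0)$ in a neck. By (11) and (L′), every rate in that proof may be replaced by a multiple of $\mu(t,L_0)$. When $L_0-1\le L(t)\le L_0$, the gradient in this ball has norm at least $g/e$. So on time intervals where these inequalities hold,

$$\int g\le C+C\int\mu,$$

with $C$ independent of $L_0$.

Now take any interval $[t_1,t_2]$ spent in a small neck. Cut it each time $L$ has moved by $1/2$. On every piece except the last, $\int|L'|\ge1/2$. Divide the preceding estimate by $L^2$, which is nearly constant on a piece, and add. Since $\int_{t_1}^{t_2}\mu/|L|\le1/\lambda(t_1)$, we obtain

$$\int_{t_1}^{t_2}\frac g{L^2}\le\frac C{\lambda(t_1)}+C\int_{t_1}^{t_2}\frac{|\Lambda|}{L^2}.\tag{13}$$

We also need to compare two points $z,\tilde z$ of the sphere at the same $(t,L)$. Fix $M\ge1$. Apply (L′) in the $L$-direction to the set $\{V(z)-V(\tilde z)=\vartheta\mu,\ |\vartheta|\le M\}$. This gives

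$$|V_L(z)-V_L(\tilde z)|\le o(1/|L|)(g+\tilde g+\mu)+M\mu/|L|.$$

Hence, on a neck,

$$|V(z)-V(\tilde z)|\le M\mu\quad\Longrightarrow\quad|\Lambda(z)-\Lambda(\tilde z)|\le3M\mu+\frac{g+\tilde g}{|L|}.\tag{14}$$

**Step 4. Slow and fast levels.** Call a point of the sphere *slow* if $g\le\mu+|\Lambda|/|L|$. Let $\Sigma(t,L)$ be the compact set of values of $V$ at slow points. It has at most $k$ components, for a fixed $k$, and it contains the minimum and the maximum of $V$.

We claim that on a neck each component $I$ of $\Sigma+[-\mu,\mu]$ is of one of the following two types.

*Type A.* There is an $H$-definable $\Lambda_*(t,L)$ with $|\Lambda_*|\le|L|\mu$, such that $|\Lambda-\Lambda_*|\le C\mu+g/|L|$ wherever $V\in I$.

*Type B.* For a fixed sign, $\pm\Lambda\ge|L|\mu/2-g/|L|$ wherever $V\in I$.

First, the values of $V$ on $\{g\le3\mu\}$ have measure at most $C_0\mu$. Indeed, a definable choice $\zeta(s)$ of a point of this set on the level $s$ has uniformly bounded length, and $1\le3\mu|\zeta'|$. Put $M=C_0+2k+1$.

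Suppose that $I$ contains the value at a slow point $z_*$ with $|\Lambda(z_*)|\le|L|\mu$. By (14), every slow point whose value is within $M\mu$ of $V(z_*)$ has $|\Lambda|\le2|L|\mu$, and hence $g\le3\mu$. So $\Sigma+[-\mu,\mu]$ covers a measure of at most $(C_0+2k)\mu$ in this range of values. Consequently $I$ lies within $M\mu$ of $V(z_*)$. Choosing $z_*$ definably, we get type A from (14), with $\Lambda_*=\Lambda(z_*)$.

Otherwise $|\Lambda|>|L|\mu$ at all slow points with values in $I$. By (14), two such points with opposite signs of $\Lambda$ have values more than $2\mu$ apart. Since $I$ is connected, only one sign occurs. Every value in $I$ is within $\mu$ of a slow value, so (14) gives type B. The claim is proved.

Subdivide the gaps between the components, as in Lemma 5, into open *fast strips*. Each of them carries a bounded $C^1$ function $\psi(t,L,s)$ satisfying (9) on the sphere. The boundaries of the fast strips are $C^1$ functions $s_j(t,L)\notin\Sigma$, which we call *barriers*.

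At a point that is not slow, (12) gives $\mu+|L'|/|L|\le2g$, and also $\Omega_0=o(g)$. Apply (L′) to the sets $\{V=s_j\}$ and to the graph of $W=\psi(t,L,V)$. Along the curve we obtain

$$(V-s_j)'\le-g^2/2\ \text{ on a barrier},\qquad W'\le-\psi_sg^2/2\le-\mu/2\ \text{ in a fast strip}.\tag{15}$$

The upper bound for $(V-s_j)'$ supplied by (12) is continuous in $t$. It therefore stays negative near a time when $V=s_j$. Thus, inside the neck, barriers are crossed only downwards.

**Step 5. The curve settles in one strip.** Fix a neck on which all of the above holds. We may also assume that each $\Lambda_*/L$ is $C^1$ there, with an $L$-derivative of constant sign. Choose a lower element $u$ so large that, for large $t$, the inequality $L(t)\ge u-1$ puts $(t,\kappa L(t))$ in this neck for all $\kappa\in[1/3,3]$.

An *excursion* is a maximal time interval on which $L<u$ and during which $L$ reaches $u-1$. Excursions are bounded intervals, because $u$ is lower. The intervals between consecutive excursions are *passages*. If there are only finitely many excursions, the last passage is a half-line.

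Let $X$ be given by Lemma 5 for $\rho=e^{b+u}$. On the boundary of this ball the potential (7) equals $V(t,u,z)+u'/2$. During an excursion the rescaled curve has length at least $2(1-1/e)>1$. By (8), $X$ decreases by at least $1$ over every late excursion.

Each function $X(t,s_j(t,u)+u'/2)$ is a bounded element of $H$, and so converges. Hence a late excursion cannot begin with $V\le s_j$ and end with $V\ge s_j$. Together with (15), this shows that the position of $V$ among the barriers eventually stops changing. So, at all late times in passages, $V$ lies in one fixed fast strip or in one fixed component $I$. We exclude each possibility.

**Step 6. A fast strip is impossible.** Here $W'\le-\lambda'/(2\lambda)$ during passages. As $W$ is bounded, no passage is infinite. So there are infinitely many excursions.

On the sphere $L=u$ and within the strip, $X$ is a nondecreasing function of $W$ for each $t$. Fix a real number $\xi$. Unless the set where $X\le\xi$ is eventually empty, the supremum $v_\xi(t)$ of $W$ on it is a bounded element of $H$. Then $v_\xi'=o(\lambda'/\lambda)$, so $W-v_\xi$ decreases strictly on late passages. Hence a late passage that begins with $X\le\xi$ also ends with $X\le\xi$.

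Apply this to the finitely many multiples $\xi$ of $1/2$ in a bounded interval containing the range of $X$. A late passage then increases $X$ by at most $1/2$, while a late excursion decreases it by at least $1$. This contradicts the boundedness of $X$.

**Step 7. Types A and B are impossible.** Put $r=\log|L|$, and let $[t_1,t_2]$ lie in a passage, with $t_1$ large.

In type A we have $|\Lambda|\le2|L|\mu+g/|L|$. So (13) gives $\int g/L^2\le C/\lambda(t_1)$, and

$$r'=\frac{\Lambda_*(t,L)}L+e,\qquad\int_{t_1}^{t_2}|e|\le\frac C{\lambda(t_1)}.\tag{16}$$

In type B put $P=\pm\Lambda+g/|L|\ge|L|\mu/2$. Then (13) gives

$$r'=\pm\frac PL+e,\qquad\int_{t_1}^{t_2}|e|\le\frac C{\lambda(t_1)}+C\int_{t_1}^{t_2}\frac P{L^2}.\tag{17}$$

*Suppose that there are infinitely many excursions.* Choose a lower element $u_1$ with $u_1>u$ and $2u_1>u$. In type A, cell decomposition gives an interval $[\kappa_1,\kappa_2]\subset[1,2]$, $\kappa_1<\kappa_2$, such that $\Lambda_*/L-u_1'/u_1$ has a constant sign when $L/u_1\in[\kappa_1,\kappa_2]$ and $t$ is large. In type B take $[\kappa_1,\kappa_2]=[1,2]$. There, by (10), $P/|L|\ge|u_1'/u_1|+CP/L^2$.

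In both types it follows that $\log(L/u_1)$ is monotone in a fixed direction, up to an error $C/\lambda(t_1)$, while $L/u_1\in[\kappa_1,\kappa_2]$. But $\kappa_1u_1$ and $\kappa_2u_1$ are lower, and passages begin and end at $L=u$. So arbitrarily late passages cross this range in both directions. This is a contradiction.

*Suppose that there is an infinite passage of type B.* Since $(1/L)'=-r'/L$ and $|L|\ge10\lambda$, formula (17) gives

$$\Big(1-\frac C{\lambda(t_1)}\Big)\int_{t_1}^{t_2}\frac P{L^2}\le\frac1{10\lambda(t_1)}+\frac C{\lambda(t_1)^2}.$$

But $P/L^2\ge\lambda'/(2\lambda^2)$, whose integral over $[t_1,\infty)$ is $1/(2\lambda(t_1))$. This is impossible for large $t_1$.

*Suppose that there is an infinite passage of type A.* Write (16) as $r'=\Gamma(t,r)+e$, with $\int_{t_1}^\infty|e|\le1$. The function $\Gamma$ is $H$-definable, $C^1$ and monotone in $r$ on an open set containing all points $(t,\tilde r)$ with $|\tilde r-r(t)|\le1$.

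There is a solution of $\tilde r'=\Gamma(t,\tilde r)$ with $|\tilde r-r|\le1$ on $[t_1,\infty)$. If $\Gamma$ is nonincreasing in $r$, solve forwards from $r(t_1)$. If it is nondecreasing, solve backwards from $r(t_2)$ and take a subsequential limit as $t_2\to\infty$.

Let $h\in H$, and suppose that $\tilde r=h$ frequently. The germ $\Gamma(t,h)-h'$ has a constant sign. If that sign were nonzero, all late zeros of $\tilde r-h$ would be crossings in the same direction, which is impossible. So $h$ solves the same equation, and $\tilde r=h$ by uniqueness. Thus $\tilde r$ is comparable with every element of $H$. By cell decomposition, the germs $G(t,\tilde r(t))$ with $H$-definable $G$ have eventually constant signs. By the differential equation they are closed under differentiation. They form a Hardy field containing $H$, so $\tilde r\in H$.

Now $\limsup L/e^{\tilde r}$ is finite and nonzero. This contradicts the choice of $b$ in (6), and the lemma is proved. □

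### 4.4 Proof of Theorem 2

Apply Lemma 4 successively to the coordinates of $w(t)$. We obtain a countable Hardy field $K$ and $a\in K^n$ such that (6) holds for every pair $w_i,a_i$.

Take $\rho$ from Lemma 6 and pass to a maximal Hardy field. Multiplying $\rho$ by a constant, we may assume $\rho\ge\max(|w-a|,\delta)$. By Lemma 5, $(w-a)/\rho$ converges. By (6), every coordinate of its limit is zero.

Hence $|w-a|=o(\rho)$, and Lemma 6 forces $\limsup\delta/\rho>0$. The ratio $\delta/\rho$ has a limit, so $\rho=O(\delta)$ and $w-a=o(\delta)$. The last assertion of the theorem follows from Lemma 1. □

### 4.5 Proof of Theorem 1 for OGM-F and OGM-SS

Decreasing $\gamma$ slightly if necessary, assume $\gamma<1$, and let $c\le1$. Put

$$\tau=\frac\gamma{1-\gamma}>1+\frac{5N}2,\qquad t_m=1+\sum_{i<m}\eta_i .$$

Since $t_m\le C(m+1)^{1-\gamma}$, we have $\eta_m\le Cc\,t_m^{-\tau}$. Let $M$ be the maximum of $E$ on the unit ball around $w^0$, and put $A=|w^0|+1+2\sqrt{M+1}$. The constants below may depend on $A$, but not on $c$.

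Write $v_m=w^{mJ}$, and suppose that $|v_m|\le A\sqrt{t_m}$. For small $c$, (1) shows that the iterates of the cycle stay within $C\eta_mt_m^{N/2}\le1$ of $v_m$. The Hessians there are $O(t_m^N)$. Therefore

$$v_{m+1}=v_m-\eta_mp_m,\qquad p_m=\nabla E(v_m)+r_m,\qquad|r_m|\le Cc^{1/4}t_m^{-\alpha},\tag{18}$$

where $\alpha=\tau-3N/2>N+1$. For small $c$, Taylor's formula gives

$$E(v_{m+1})\le E(v_m)-\tfrac14\eta_m|p_m|^2+\tfrac12\eta_m|r_m|^2 .$$

The sum $\sum\eta_mt_m^{-2\alpha}$ is bounded independently of $c$. So if $c$ is small and the bound on $|v_i|$ holds for all $i\le m$, then

$$\sum_{i\le m}\eta_i|p_i|^2\le4(M+1).\tag{19}$$

The Cauchy–Schwarz inequality now gives $|v_{m+1}|\le A\sqrt{t_{m+1}}$. By induction, this bound, (18) and (19) hold for all $m$.

Let $w(t)$ be the piecewise linear curve with $w(t_m)=v_m$. By (1) and (18),

$$|w(t)|=O(\sqrt t),\qquad|w'+\nabla E(w)|=O\big(t^{-\alpha}+t^{3N/2-\tau}\big).$$

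Both exponents are less than $-N-1$. The function $E$ is definable by (A1), so Theorem 2 applies with $\delta=t^{-N}$. The displacements within a cycle are $o(t_m^{-N})$. Hence

$$w^k=a(t_m)+o(t_m^{-N}),\qquad m=\lfloor k/J\rfloor .\tag{20}$$

Let $G$ be a definable $C^1$ function with $|\nabla G(w)|=O((1+|w|)^{2N})$. By (20), $G(w^k)-G(a(t_m))\to0$. So $G(w^k)$ has a limit in $[-\infty,\infty]$.

Take for $G$ the coordinates of $\nabla E$. By (18) and (19), $\sum\eta_m|\nabla E(v_m)|^2<\infty$, while $\sum\eta_m=\infty$. So their limits are zero, which is property 1.

Take for $G$ the coordinates of $w$. If all their limits are finite, the limit point is stationary. Otherwise $|w^k|\to\infty$, and $w^k/|w^k|$ converges because $a/|a|$ does. This is property 2.

Finally, take for $G$ the output of a neuron at a fixed input $x$. It is bounded, so its limit is finite. This is property 3. □

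### 4.6 Proof of Theorem 1 for OGM-CS

Now $\tau>5N+3$. Replace $E$ by $E/J$, and keep the definitions of $t_m$ and $A$. The vectors

$$\xi_m=\big(\nabla E_{j_m}(w^m)-\nabla E(w^m)\big)\,\mathbf 1\{|w^m|\le2A\sqrt{t_m}\}$$

are martingale differences with $|\xi_m|\le Ct_m^{N/2}$. Also

$$\sum_{i\ge m}\eta_i^2t_i^N\le Cc\,t_m^{1+N-\tau}.$$

So the series $S_m=\sum_{i\ge m}\eta_i\xi_i$ converges almost surely. Choose $\theta$ with $2N+1<\theta<(\tau-N-1)/2$. Apply Doob's inequality on each range $2^i\le t_m<2^{i+1}$ and sum over $i$. With probability at least $1-C\sqrt c$,

$$|S_m|\le c^{1/4}t_m^{-\theta}\quad\text{for all }m.$$

On this event put $v_m=w^m-S_m$, so that $|v_0-w^0|\le1$. If $|v_m|\le A\sqrt{t_m}$, the indicator in $\xi_m$ equals one, and $v_{m+1}=v_m-\eta_m\nabla E(w^m)$. By (1), this is (18) with $\alpha=\theta-N>N+1$. Since $w^m-v_m=o(t_m^{-N})$, the rest of Section 4.5 applies with $k=m$. It remains to take $c$ so small that $C\sqrt c\le\varepsilon$. □

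## 5 Conclusion

For networks of any depth with activations satisfying (A1), and for small learning rates satisfying (A2), online backpropagation in a fixed or reshuffled order needs no assumption of bounded weights and no condition on the stationary set. The gradient tends to zero, each weight has a finite or infinite limit, and the trained function converges at every input. With slightly faster decay of the rates, the same holds with high probability for independently drawn patterns. We do not show that the limit minimizes the error. The smallest admissible exponent $\gamma$ for a given depth remains open.
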